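# Tuning the Client Step-Size with FedEx: A Short Proof and the Role of Nonnegative Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedEx is a federated hyperparameter tuning method that trains a shared model while choosing client configurations by exponentiated gradient. Khodak et al. (2021) bound its task-averaged regret on $\tau$ online convex tasks of length $m$ by $\tilde{\mathcal O}(\sqrt[3]{m/\tau}+V)\sqrt m$, where $V$ measures the spread of the task optima. In this work we derive the guarantee from three telescoping sums and one substitution. The proof invokes no regret theorem, does not treat the initialization as an online learning problem, and never leaves the grid of step-sizes. It also gives explicit constants and removes a logarithm. The original proof tacitly needs the feedback sent to the server to be nonnegative. We make this explicit, show that clipping the feedback at zero gives the guarantee on every instance, and prove that the guarantee is false for unrestricted signed feedback.

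## 1 Introduction

In federated learning a server must often tune hyperparameters while trying only one configuration on each client it meets. FedEx [1] does so by sampling configurations from a distribution that it updates alongside the model. The main theorem about it [1, Theorem 4.1] concerns clients that run online gradient descent (OGD). It says that FedEx learns an initialization and a step-size well enough for the average regret to scale with the unknown similarity of the clients.

The published proof chains three imported regret theorems and then approximates an optimal continuous step-size on a grid. We replace this with three observations:

1. **The initialization needs no regret analysis:** each new task optimum raises the scatter of the optima by at least half its squared distance from the current initialization. This replaces the logarithmic regret theorem for strongly convex losses.
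2. **The step-size needs no continuous optimum:** if $\rho$ is the root-mean-square distance from initialization to task optimum and $D$ is the diameter, we can substitute the grid index $\lfloor D/\rho\rfloor$, capped at the grid size. This replaces the optimization and the analysis of discretization error.
3. **The tuner changes one weight per round:** its normalizing constant is therefore a two-term expression, and the usual bandit argument takes two lines.

In Section 2 we describe the algorithm, including a sign condition that [1] uses but does not state. In Section 3 we state the guarantee and a counterexample showing that the condition cannot be dropped. Appendix A is the whole proof of the guarantee. It does not rely on Appendix B, which proves the counterexample.

**Related Work.** The closest work is [1], which contains the only earlier proof known to us. It follows the ARUBA framework [2] and imports regret bounds for OGD and bandit exponentiated gradient [3, Corollaries 2.7 and 4.2] and for strongly convex losses [4, Theorem 2.1]. We keep its idea of comparing the tuner with the OGD bound at a fixed grid point. Other analyses of meta-learning an initialization and a step-size [5, 6] study different meta-updates.

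Methodologically, our tools are classical. The OGD calculation is Zinkevich's [7]. The bandit calculation is that of Exp3 [8], in the loss-based form presented in [9]. The scatter inequality is a weak form of Welford's variance update [10], and rounding a step-size within a factor of two is a common device. Our contribution is to show that these elementary calculations are all the theorem needs.

Regarding signs, it is well known that analyses of Exp3 with gains use forced exploration to keep their estimates bounded [8, 11]. Guzmán et al. [12] show that linearized online methods can have negative regret. Our counterexample combines these two phenomena inside FedEx.

## 2 Federated Step-Size Tuning

**Tasks and Regret.** Let $\mathcal W\subset\mathbb R^d$ be convex and compact with Euclidean diameter $D>0$. Task $t\in[\tau]$ consists of convex losses $\ell_{t,1},\dots,\ell_{t,m}:\mathcal W\to[-b,b]$ with subgradients of norm at most $G$. Let $\mathbf w_t^*$ minimize their sum over $\mathcal W$. The adversary is oblivious within-task: task $t$ may depend on earlier rounds, but is fixed before its step-size is drawn.

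Given an initialization $\mathbf w_t$ and a step-size $c$, OGD plays

$$\mathbf w_{t,1}=\mathbf w_t,\qquad \mathbf w_{t,i+1}=\Pi_{\mathcal W}(\mathbf w_{t,i}-c\,\mathbf g_{t,i}),\qquad \mathbf g_{t,i}\in\partial\ell_{t,i}(\mathbf w_{t,i}).$$

The available step-sizes are $c_j=\frac D{Gj\sqrt m}$ for $j\in[k]$. We write

$$R_t(j)=\sum_{i=1}^m\big(\ell_{t,i}(\mathbf w_{t,i})-\ell_{t,i}(\mathbf w_t^*)\big)$$

for the regret obtained with $c_j$. If $J_t$ is the index used on task $t$, the task-averaged regret and the task-similarity are

$$\bar{\mathbf R}_\tau=\frac1\tau\sum_{t=1}^\tau R_t(J_t),\qquad V^2=\mathbb E\min_{\mathbf w\in\mathcal W}\frac1\tau\sum_{t=1}^\tau\|\mathbf w-\mathbf w_t^*\|^2.$$

For a fixed task sequence this is exactly the $V$ of [1]. The expectation matters only if the optima depend on earlier draws.

**The FedEx Method.** Start from any $\mathbf w_1\in\mathcal W$ and the uniform distribution $\theta_1$ on $[k]$. In round $t$ the client draws $J_t\sim\theta_t$, runs OGD with step-size $c_{J_t}$, and returns $\mathbf w_t^*$ and a scalar feedback $y_t(J_t)$. The server sets

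$$\mathbf w_{t+1}=\Big(1-\frac1t\Big)\mathbf w_t+\frac1t\mathbf w_t^*,\qquad \tilde\nabla_t(j)=\frac{y_t(j)\,1_{J_t=j}}{\theta_t(j)},\qquad \theta_{t+1}(j)=\frac{\theta_t(j)\,e^{-\eta\tilde\nabla_t(j)}}{Z_t},$$

where $Z_t$ normalizes $\theta_{t+1}$. With regret as the feedback, this is the algorithm of [1, Theorem 4.1].

**Nonnegative Feedback.** The bandit bound imported in [1] is a result about nonnegative losses, but the regret of OGD can be negative. We therefore allow either of the following:

- **Regret, up to a shift:** $y_t(j)=R_t(j)+\beta_t$ for some $\beta_t$ fixed before the draw, provided these values lie in $[0,2mb]$. This covers the regret itself whenever it is nonnegative. The same goes for the expression printed in [1], which subtracts $\ell_{t,i}(\mathbf w_t)$ rather than $\ell_{t,i}(\mathbf w_t^*)$. For losses in $[0,b]$ it always covers the cumulative loss.
- **Clipped regret:** $y_t(j)=\max\{R_t(j),0\}$. This lies in $[0,2mb]$ on every instance, and it leaves the algorithm unchanged as long as no regret is negative.

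## 3 Theoretical Analysis

We obtain the rate of [1] with the same grid, meta step-size and aggregation rule.

**Theorem 3.1.** *Run FedEx with either form of feedback and $\eta=\frac1{mb}\sqrt{\frac{\log k}{k\tau}}$. Then for every $k\ge1$,*

$$\mathbb E\bar{\mathbf R}_\tau\le3mb\sqrt{\frac{k\log k}\tau}+\frac{G\sqrt m}2\left(\frac Dk+3\sqrt{2V^2+\frac{D^2}\tau}\right).\tag{1}$$

*In particular, if $k=\lceil\kappa\rceil$ for $\kappa^{3/2}=\frac{DG}b\sqrt{\frac\tau{2m}}$, then*

$$\mathbb E\bar{\mathbf R}_\tau\le\tilde{\mathcal O}\left(\sqrt[3]{m/\tau}+V\right)\sqrt m.\tag{2}$$

The proof is in Appendix A. As in [1], $\tilde{\mathcal O}$ hides logarithms and the dependence on $D$, $G$ and $b$. The only logarithm in (1) is the tuner's. The term $D^2(1+\log\tau)$ that the original proof pays for learning the initialization becomes $D^2$, at the price of a constant factor on $V$.

The statement in [1] has no sign condition. The next result shows that it is false if read that way, so the restriction is not an artifact of our proof.

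**Proposition 3.2.** *Let FedEx use the signed feedback $y_t(j)=R_t(j)$, with $\eta$ and $k=\lceil\kappa\rceil$ as in Theorem 3.1. There are fixed $\mathcal W$, $\mathbf w_1$, $G$, $b$ and $m$ such that, for all large $\tau$, some task sequence chosen in advance has $V=0$ and $\mathbb E\bar{\mathbf R}_\tau\ge10^{-5}$.*

In this example $\mathbf w_t=\mathbf w_t^*$ for all $t$, so it applies equally to the feedback expression printed in [1]. It concerns only the variant analyzed there and has no bearing on that paper's experiments.

## 4 Conclusion

The FedEx guarantee follows from one telescoping inequality for each of the algorithm's three updates. The main simplification comes from noting that the theorem tolerates a constant factor on $V$. The initialization then only has to be within a constant factor of the best one, which a running mean achieves for elementary reasons. The one delicate point is the sign of the feedback, and clipping resolves it.

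## References

[1] M. Khodak, R. Tu, T. Li, L. Li, M.-F. Balcan, V. Smith, A. Talwalkar. Federated hyperparameter tuning: Challenges, baselines, and connections to weight-sharing. NeurIPS, 2021. arXiv:2106.04502.

[2] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[3] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2011.

[4] P. Bartlett, E. Hazan, A. Rakhlin. Adaptive online gradient descent. *Advances in Neural Information Processing Systems 20*, 2008.

[5] D. Meunier, P. Alquier. Meta-strategy for learning tuning parameters with guarantees. arXiv:2102.02504, 2021.

[6] M. Khodak, I. Osadchiy, K. Harris, M.-F. Balcan, K. Y. Levy, R. Meir, Z. S. Wu. Meta-learning adversarial bandit algorithms. NeurIPS, 2023.

[7] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

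[8] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[9] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

[10] B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 1962.

[11] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[12] C. Guzmán, N. A. Mehta, A. Mortazavi. Best-case lower bounds in online learning. arXiv:2106.12688, 2021.

## Appendix A: Proof of Theorem 3.1

Let $d_t=\|\mathbf w_t-\mathbf w_t^*\|$ and $\rho^2=\frac1\tau\sum_t\mathbb E d_t^2$, so that $\rho\le D$.

**The initialization.** Let $M_t=\min_{\mathbf w\in\mathcal W}\sum_{s\le t}\|\mathbf w-\mathbf w_s^*\|^2$ be the scatter of the first $t$ optima. For $t\ge2$ the point $\mathbf w_t$ is the mean of $\mathbf w_1^*,\dots,\mathbf w_{t-1}^*$, so for every $\mathbf w$,

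$$\sum_{s\le t}\|\mathbf w-\mathbf w_s^*\|^2=M_{t-1}+(t-1)\|\mathbf w-\mathbf w_t\|^2+\|\mathbf w-\mathbf w_t^*\|^2\ge M_{t-1}+\tfrac12d_t^2.$$

Thus $d_t^2\le2(M_t-M_{t-1})$. Summing, with $d_1\le D$, $M_1=0$ and $\mathbb EM_\tau=\tau V^2$, gives

$$\rho^2\le2V^2+D^2/\tau.\tag{3}$$

**The client.** By convexity, and because projection does not increase the distance to $\mathbf w_t^*$,

$$\ell_{t,i}(\mathbf w_{t,i})-\ell_{t,i}(\mathbf w_t^*)\le\langle\mathbf g_{t,i},\mathbf w_{t,i}-\mathbf w_t^*\rangle\le\frac{\|\mathbf w_{t,i}-\mathbf w_t^*\|^2-\|\mathbf w_{t,i+1}-\mathbf w_t^*\|^2}{2c_j}+\frac{c_jG^2}2.$$

Summing over $i$ gives

$$R_t(j)\le U_t(j):=\frac{G\sqrt m}2\left(\frac{jd_t^2}D+\frac Dj\right).\tag{4}$$

**The tuner.** Write $y=y_t(J_t)\in[0,2mb]$ and $p=\theta_t(J_t)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\log Z_t\le Z_t-1=p\,(e^{-\eta y/p}-1)\le-\eta y+2\eta^2m^2b^2/p.$$

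Hence for any fixed $j$,

$$\eta\big(y-\tilde\nabla_t(j)\big)\le\log\frac{\theta_{t+1}(j)}{\theta_t(j)}+\frac{2\eta^2m^2b^2}p.$$

Conditionally on everything before the draw of $J_t$, the mean of $\tilde\nabla_t(j)$ is $y_t(j)$ and the mean of $1/p$ is $k$. The logarithms sum over $t$ to at most $\log k$. Therefore

$$\frac1\tau\sum_t\mathbb E\big[y_t(J_t)-y_t(j)\big]\le\frac{\log k}{\eta\tau}+2\eta km^2b^2=3mb\sqrt{\frac{k\log k}\tau}.\tag{5}$$

(If $k=1$, the first and last expressions are both zero.)

**The substitution.** Both forms of feedback satisfy $R_t(J_t)\le y_t(J_t)-y_t(j)+U_t(j)$, by (4): a shift cancels, while for clipping $R_t\le y_t\le U_t$. So (5) gives, for every $j\in[k]$,

$$\mathbb E\bar{\mathbf R}_\tau\le3mb\sqrt{\frac{k\log k}\tau}+\frac{G\sqrt m}2\left(\frac{j\rho^2}D+\frac Dj\right).$$

Take the deterministic index $j=\min\{k,\lfloor D/\rho\rfloor\}\ge1$, with $j=k$ if $\rho=0$. Then $j\rho^2/D\le\rho$ and $D/j\le D/k+2\rho$. Together with (3), this proves (1).

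Finally, let $k=\lceil\kappa\rceil$. Either $k=1$, so that $\log k=0$, or $k\le2\kappa$. The definition of $\kappa$ gives $b\sqrt{2m\kappa/\tau}=DG/\kappa=\sqrt[3]{2DGb^2m/\tau}$, so (1) yields

$$\frac{\mathbb E\bar{\mathbf R}_\tau}{\sqrt m}\le\Big(\tfrac12+3\sqrt{\log k}\Big)\sqrt[3]{\frac{2DGb^2m}\tau}+\frac{3DG}{2\sqrt\tau}+\frac{3GV}{\sqrt2}.$$

Since $1/\sqrt\tau\le\sqrt[3]{m/\tau}$, this proves (2). ∎

## Appendix B: Proof of Proposition 3.2

We make one step-size rare, reward it so that its weight explodes, and then penalize it while the tuner slowly recovers.

### B.1 The Tasks

Let $m=3$, $\mathcal W=[-\frac52,\frac12]\times[-2,2]$, $G=5/\sqrt3$, $b=9$ and $\mathbf w_1=0$. Then $D=5$ and $c_j=1/j$. Write $a_+=\max\{a,0\}$. For $|s|\le\frac12$, let task $T(s)$ have losses

$$\ell_1(x,z)=2-x,\qquad\ell_2(x,z)=2+|x-2z|,$$

$$\ell_3(x,z)=2+2x_++\tfrac14(x-2z)+\big(s+\tfrac58\big)(z-1)_+.$$

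These are convex, $G$-Lipschitz and $[0,b]$-valued on $\mathcal W$. Their sum equals $6$ at the origin and is at least $6+|x|+\frac34|x-2z|$ everywhere, so the origin is its unique minimizer. Any sequence of such tasks thus has $\mathbf w_t=\mathbf w_t^*=0$ and $V=0$.

With step-size $c\le\frac12$, OGD visits $(0,0)$, $(c,0)$, $(0,2c)$ and has regret $0+c-c=0$. With $c=1$ it visits $(0,0)$, $(\frac12,0)$, $(-\frac12,2)$ and has regret $0+\frac12+(s-\frac12)=s$. So on $T(s)$, index $1$ has regret $s$ and all other indices have regret $0$.

### B.2 The Dynamics

Let $p=\theta_t(1)$ and $u=\log\frac{1-p}p$, which starts at $u_0=\log(k-1)$. On $T(s)$ the state $u$ moves only when index $1$ is drawn, and it then becomes

$$F_s(u)=u+\eta s/p=u+\eta s(1+e^u).$$

As $\tau\to\infty$ we have $k=\Theta(\tau^{1/3})$, $\eta k\to0$ and $\eta\tau/\log\tau\to\infty$. Let $\tau$ be large, and put $n=\lfloor\tau/2\rfloor$ and $L=\log n$.

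We first choose $s\in[\frac14,\frac12]$ so that the iterates of $F_s$ from $u_0$ hit $L$ exactly. Let $r$ be least with $F_{1/2}^r(u_0)\ge L$. For $i\le3$ we have $F_s^i(u_0)=u_0+(i+o(1))s\eta k$. Hence $r\ge3$ and $F_{1/4}^3(u_0)\le F_{1/2}^2(u_0)$. For positive $s$, $F_s(u)$ increases in both $s$ and $u$, so

$$F_{1/4}^r(u_0)\le F_{1/2}^{r-1}(u_0)<L\le F_{1/2}^r(u_0).$$

By continuity some $s\in[\frac14,\frac12]$ has $F_s^r(u_0)=L$. Fix this $s$ and let $\varepsilon=1/100$.

### B.3 The Sequence

**First phase: $n$ copies of $T(s)$.** The regret here is nonnegative. The mean waiting time in state $u$ is $1/p=(F_s(u)-u)/(\eta s)$. If $T(s)$ were repeated indefinitely, the mean time to reach $L$ would thus be $(L-u_0)/(\eta s)=o(n)$. By Markov's inequality the phase ends with $u\ge L$ with probability $1-o(1)$. At $u=L$ we have $p=\frac1{n+1}$, so the phase ends with $u=L$ with probability at least $(1-o(1))(1-\frac1{n+1})^n\ge\frac13$.

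**Second phase: $\lfloor\varepsilon n\rfloor$ copies of $T(-s)$.** Starting from $u\ge L$, the probability that index $1$ is drawn at all is at most $\varepsilon$. The expected regret of the phase is therefore at least $-sn(\varepsilon^2+o(1))$.

Starting from $u=L$, index $1$ is drawn with probability $1-e^{-\varepsilon}+o(1)\ge\varepsilon/2$. Its first draw sends $u$ to $L-\eta s(n+1)\le-\eta sn/2$, and later draws only lower $u$. So the event $A$ that this phase ends with $u\le-\eta sn/2$ has probability at least $\varepsilon/6$.

**Third phase: $T(s)$ in all remaining rounds.** The regret is again nonnegative. While $u\le0$ we have $p\ge\frac12$, so each round raises $u$ by at most $2\eta s$. On $A$ we therefore have $p\ge\frac12$ for at least $n/4$ rounds. The expected regret of the phase is thus at least $\frac\varepsilon6\cdot\frac{sn}8$.

Adding the three phases gives, for all large $\tau$,

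$$\mathbb E\bar{\mathbf R}_\tau\ge\frac{sn}\tau\left(\frac\varepsilon{48}-\varepsilon^2-o(1)\right)\ge10^{-5}.\qquad∎$$
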